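# QUANTILE CONDORCET WINNERS IN MIXTURES OF RANKINGS: NEAR-TIGHT BOUNDS AND A SHARP THRESHOLD AT LARGE MARGINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many duels are needed to find, among $K$ arms, one whose winning probability is at most $\gamma$ against fewer than $\eta K$ opponents. If a proportion $\rho$ of the arms meet the stricter requirement $(\sigma,\eta/2)$, testing random arms costs $\tilde O(1/(\rho\eta D))$, where $D=(\sigma-\gamma)^2/\sigma$. We show that for $\eta,\rho\le\frac18$ this is optimal on arbitrary preference matrices, at constant confidence and up to logarithms. Our main results concern mixtures of rankings, where each duel is judged by a fresh voter with transitive preferences. Fix $\alpha\in(0,1)$. For $\eta\le(1-\alpha)\gamma$ and $\rho\le\alpha/8$, the minimax cost is $\tilde\Theta\big(\frac1{\eta D}(1+\frac{\gamma}{\sigma\rho})\big)$. For $\eta\ge(1+\alpha)\gamma$, with $\gamma$ small in terms of $\alpha$, a new algorithm needs only $\tilde O(1/\eta)$ duels and no assumption on good arms. In particular, for $\sigma=2\gamma$, the cost of an approximate Condorcet winner jumps from $\tilde\Theta(K)$ to $\tilde\Theta(K^3)$ between $\gamma=(1-\alpha)/K$ and $\gamma=(1+\alpha)/K$. At constant margins, and under the triangle inequality alone, the natural formula for the threshold is equivalent to the Caccetta–Häggkvist conjecture.

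## 1 INTRODUCTION

In a dueling bandit, a learner chooses two arms $a,b\in[K]$ and sees $a$ win with an unknown probability $P(a,b)$. Cycles in $\mathbf P$ make it expensive to find a good arm, because a candidate may have one bad opponent that no other comparison reveals. Yet cycles often come from aggregation: each voter ranks the arms, and the voters disagree. The matrix is then a *mixture of rankings*, meaning that $P(a,b)$ is the probability that a random ranking puts $a$ above $b$. We ask how much this structure helps a learner who never sees two answers from the same voter.

**Objective.** Call an arm $a$ *$(\gamma,\eta)$-safe* if fewer than $\eta K$ arms $b$ satisfy $P(a,b)\le\gamma$. Let $0<\gamma<\sigma<\frac12$. The learner is promised that at least $\rho K$ arms are $(\sigma,\eta/2)$-safe, and must return a $(\gamma,\eta)$-safe arm. We write
$$D:=(\sigma-\gamma)^2/\sigma ,$$
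so that $O(1/D)$ duels distinguish a winning probability $\gamma$ from $\sigma$.

This is the quantile Condorcet problem of Anonymous (2026), with its two margins allowed to vary separately. Their task with parameters $(\varepsilon,\eta_0)$ is the case $\sigma=\frac12-\varepsilon$, $\gamma=\frac12-2\varepsilon$, $\eta K=\lfloor2\eta_0(K-1)\rfloor+1$. Their approximate Condorcet problem is the case $\eta=\rho=1/K$.

**What is known.** Exact Condorcet winners can be found at a cost governed by their gaps (Maiti et al., 2024; Saad et al., 2026). Approximate winners can cost $\Omega(K^2)$ (Falahatgar et al., 2018; Anonymous, 2026, Prop. 4.5). To avoid this, Anonymous (2026, Thm. 5.2) introduce the quantile relaxation and solve it with $\tilde O(1/(\rho\eta_0\varepsilon^2))$ comparisons by testing random candidates. They suggest that each factor is necessary and leave the lower bound open.

For mixtures of rankings, several *existence* results are available. Some arm wins every duel with probability at least $1/K$ (Greenberg, 1979). Moreover, the digraph $\{(a,b):P(a,b)\le\gamma\}$ has no cycle shorter than $1/\gamma$, while minimum out-degree $\eta K$ forces a cycle of length at most $1/\eta+O(1)$ (Chvátal & Szemerédi, 1983; Shen, 2002). Safe arms therefore exist once $\eta\ge\gamma+O(\gamma^2)$. When $\eta$ is a constant factor above $\gamma$, these results provide a proportion $\rho\asymp\eta$ of good arms, and testing random candidates gives a bound of $\tilde O(\eta^{-3})$.

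**Contributions.** Fix $\alpha\in(0,1)$. Optimality is meant at constant confidence, up to logarithms and factors depending on $\alpha$.

- **Above the threshold** (Sec. 3). If $\eta\ge(1+\alpha)\gamma$ and $\gamma\le(\alpha/200)^3$, or if $\eta\ge(2+\alpha)\gamma$, then $\tilde O(1/\eta)$ comparisons suffice on every mixture of rankings. Both $\rho$ and $D$ disappear. The rate is optimal for $\eta,\rho\le\frac14$.
- **Below the threshold** (Sec. 4). If $\eta\le(1-\alpha)\gamma$ and $\rho\le\alpha/8$, the minimax cost on mixtures of rankings is $\tilde\Theta\big(\frac1{\eta D}(1+\frac\gamma{\sigma\rho})\big)$. On arbitrary matrices it is $\tilde\Theta(\frac1{\rho\eta D})$ for all $\eta,\rho\le\frac18$. These bounds answer the question of Anonymous (2026) in the stated ranges.
- **Constant margins** (Sec. 5). With a single good arm, no $K$-free guarantee is possible for $\eta<1/(\lceil1/\gamma\rceil-1)$. On matrices satisfying the triangle inequality, this is the exact threshold for every $\gamma$ if and only if the Caccetta–Häggkvist conjecture holds.

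Sec. 2 presents the two tools behind the upper bounds. Complete proofs are in Apps. A–D.

## 2 SETTING AND TWO TOOLS

**Setting.** A preference matrix satisfies $P(a,b)+P(b,a)=1$, including $P(a,a)=\frac12$, and comparisons are independent. We call it *triangular* if
$$P(a,c)\le P(a,b)+P(b,c)\qquad\text{for all }a,b,c. \tag{1}$$
Mixtures of rankings are triangular (Marschak, 1960), since a voter who prefers $a$ to $c$ prefers $a$ to $b$ or $b$ to $c$. Condition (1) concerns probabilities, and differs from the stochastic triangle inequality on gaps used in PAC maxing. Our upper bounds for mixtures use only (1).

We view $P$ as a directed distance and write
$$B(a,r):=\{b:P(a,b)\le r\},\qquad g_a(r):=|B(a,r)|/K .$$
Thus $a$ is $(\gamma,\eta)$-safe exactly when $g_a(\gamma)<\eta$.

For a class of matrices, $\tau^*$ is the smallest budget with which some algorithm succeeds with probability at least $\frac34$ on every instance of the class that satisfies the promise. In statements about $\tau^*$, both $\eta K$ and $\rho K$ are positive integers. By truncation, lower bounds on $\tau^*$ also apply to high-probability cost bounds and, up to a factor $8$, to worst-case expected cost at error $\frac18$. Throughout, $\delta\le\frac14$, and $\tilde O$ hides powers of $\ln\frac1{\gamma\eta\rho\delta}$.

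### 2.1 TESTING A ROW

For $0<x<y$, the routine SCREEN$(a,A,x,y)$ compares $a$ with each arm of $A$ exactly $\lceil8y\Lambda/(y-x)^2\rceil$ times. It returns the set $S$ of arms against which the empirical winning rate of $a$ is at most $(x+y)/2$. By the Chernoff bound and $\mathrm{kl}(p\|q)\ge(p-q)^2/(2\max(p,q))$, with probability at least $1-|A|e^{-\Lambda}$,
$$B(a,x)\cap A\ \subseteq\ S\ \subseteq\ B(a,y)\cap A. \tag{2}$$
Screening random candidates against random opponents gives the algorithm QUANTILECW of Anonymous (2026), with a variance-sensitive test.

**Lemma 2.1 (Sampling and testing).** *Let $0<r<\sigma<\frac12$, $v\in(0,1]$ and $\beta\in(0,\frac12]$. There is a procedure* SEARCH$(r,\sigma,v,\beta)$ *such that, on any preference matrix, the following holds with probability at least $1-\delta$. Any arm it returns satisfies $g_a(r)<v$. If a proportion $\rho$ of the arms satisfy $g_a(\sigma)\le(1-\beta)v$, it stops within*
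$$\frac{\sigma}{\beta^2\rho v(\sigma-r)^2}\,\mathrm{polylog}\frac1{\beta\rho v\delta}$$
*comparisons. It does not need to know $\rho$.*

### 2.2 EVERY SET CONTAINS ARMS WITH SMALL BALLS

**Lemma 2.2 (Small balls).** *Let $\mathbf P$ be triangular and let $S$ be a set of $n$ arms.*

*(i) For $r>0$ and $\theta\in(0,1]$, at least $\theta n$ arms $a\in S$ satisfy $|B(a,r)\cap S|\le(2r+\theta)n$.*

*(ii) For $h\in(0,1]$ and an integer $J\ge1$, there is $i\in[J]$ such that at least $hn/J^2$ arms $a\in S$ satisfy $|B(a,ih)\cap S|\le(1+2/J)\,ihn$.*

The proof (App. A) repeatedly removes a Borda winner. It rests on a pairwise form of known supermajority properties of the Borda rule (Baharad & Nitzan, 2003; Kondratev & Nesterov, 2020, Thm. 6). Part (ii) removes the factor $2$ of part (i), but does not let us choose the radius.

## 3 IDENTIFICATION ABOVE THE THRESHOLD

Testing at radius $\gamma$ costs about $1/\gamma$ comparisons per pair, so we can afford it for very few pairs. We therefore start from an arm that is good at a large radius, and shrink the radius while keeping the ratio of volume to radius almost unchanged.

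> **Algorithm 1** HALVE$(a,r,\gamma,\eta,\beta,\delta)$
>
> 1. Set $L=\lceil\log_2(r/\gamma)\rceil$, $\theta=\beta/(L+1)$, $u_\ell=\gamma(1+\theta)^{L-\ell}$, $R=\lceil\theta^{-1}\ln(4L/\delta)\rceil$ and $N=\lceil C\beta^{-2}\eta^{-1}\ln\frac1{\beta\eta\delta}\rceil$, for a large absolute constant $C$.
> 2. Let $V$ consist of $a$ and $N$ independent uniform arms. Treat repeated draws as distinct, tied arms.
> 3. Set $m\leftarrow\lfloor r/u_{-1}\rfloor$ and $A\leftarrow$ SCREEN$(a,V,mu_0,mu_{-1})$.
> 4. For $\ell=0,1,\dots$, while $m>1$:
>    - Set $m'=\lfloor m/2\rfloor$, $m''=\lceil m/2\rceil$ and $S=$ SCREEN$(a,A,m'u_{\ell+1},m'u_\ell)$.
>    - If $S\ne\emptyset$, draw $R$ independent uniform arms $b\in S$. For each, set $S_b=$ SCREEN$(b,A,m''u_{\ell+1},m''u_\ell)$.
>    - Replace $(a,m,A)$ by the triple, among $(a,m',S)$ and the $(b,m'',S_b)$, that makes $|A|/m$ smallest.
> 5. Return $a$.

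**Algorithm.** HALVE maintains a pivot $a$, a radius of about $m\gamma$, and an alive set $A$ containing the sampled part of the pivot's ball. Each phase halves the radius. It either keeps the pivot or moves to an arm that beats it heavily.

**Proposition 3.1 (Shrinking a ball).** *Let $\mathbf P$ be triangular, $\eta\in(0,1]$, $\beta\le\frac1{100}$, $r\le\beta$ and $0<\gamma\le\beta r$. Suppose that $g_a(r)\le(1-12\beta)\eta r/\gamma$. With probability at least $1-\delta$,* HALVE *returns a $(\gamma,\eta)$-safe arm within*
$$\frac1{\eta r}\,\mathrm{poly}\Big(\frac1\beta,\ \ln\frac1{\gamma\eta\delta}\Big)$$
*comparisons.*

**Proof sketch** (full proof in App. B). Let $S$ be the ball of half the radius around the pivot. By (1), the half-radius ball around any $b\in S$ lies inside the pivot's full ball. By Lem. 2.2(i), for a fraction $\theta$ of the arms $b\in S$ it is almost disjoint from $S$. One of these two balls therefore holds at most about half of $A$. In each phase the cost per pair doubles and the number of alive arms halves. □

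Lem. 2.2(ii) supplies a starting pivot at a radius that depends only on $\alpha$. This gives our first main result.

**Theorem 3.2 (Above the threshold).** *Let $\alpha,\eta\in(0,1]$, and assume that either*

*(a) $\eta\ge(1+\alpha)\gamma$ and $\gamma\le(\alpha/200)^3$, or*

*(b) $\eta\ge(2+\alpha)\gamma$.*

*There is an algorithm that, on every triangular matrix and with probability at least $1-\delta$, returns a $(\gamma,\eta)$-safe arm within $\eta^{-1}\,\mathrm{poly}(\alpha^{-1},\ln\frac1{\eta\delta})$ comparisons.*

**Discussion.** No promise is needed. When $\gamma\asymp\eta$, the whole search costs, up to logarithms, as much as deciding whether a single entry of $\mathbf P$ equals $\gamma$ or $2\gamma$. Growth of balls in digraphs without short cycles is a classical theme in work on the Caccetta–Häggkvist conjecture (see Sullivan, 2006). Our contribution is a bisection that exploits this growth with noisy comparisons at near-optimal cost.

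## 4 IDENTIFICATION BELOW THE THRESHOLD

For $\eta<\gamma$, safe arms need not exist, and the promise matters.

### 4.1 ALGORITHM AND UPPER BOUND

The learner need not find one of the promised arms. By Prop. 3.1, it is enough to find an arm whose ball of radius about $\sigma$ has mass below a small multiple of $\eta\sigma/\gamma$. This is a coarser quantile, so SEARCH tests each candidate faster. We then apply HALVE once.

**Theorem 4.1 (Upper bound).** *There is an algorithm that, on every triangular matrix satisfying the promise and with probability at least $1-\delta$, returns a $(\gamma,\eta)$-safe arm within*
$$\tilde O\Big(\frac1{\eta D}\Big(1+\frac\gamma{\sigma\rho}\Big)\Big)$$
*comparisons. It does not need to know $\rho$.*

The proof is in App. B.

### 4.2 LOWER BOUNDS

**Theorem 4.2 (Lower bounds).** *There is an absolute constant $c>0$ such that, for all $0<\gamma<\sigma<\frac12$:*

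*(i) On mixtures of rankings, if $\alpha\in(0,1)$, $\eta\le(1-\alpha)\gamma$ and $\rho\le\alpha/8$, then*
$$\tau^*\ge\frac{c\,\alpha^2}{\eta D}\Big(1+\frac\gamma{\sigma\rho}\Big).$$

*(ii) On mixtures of rankings, if $\eta,\rho\le\frac14$, then $\tau^*\ge c/\eta$.*

*(iii) On arbitrary matrices, if $\eta,\rho\le\frac18$, then $\tau^*\ge c/(\rho\eta D)$.*

*These bounds also hold, for every $\sigma\in(\gamma,\frac12]$, under the promise that $\rho K$ arms win every duel with probability at least $\sigma$.*

The three parts match Thm. 4.1, Thm. 3.2 and Lem. 2.1, respectively.

**The instances and proof sketch** (full proof in App. C). Most arms form a cycle on which no arm is safe; this is where $\eta<\gamma$ is used. The others are candidates and *lanes*. A lane is a chain of $O(\sigma/\gamma)$ blocks of $\eta K$ arms. Each block loses heavily to the next, and the last loses heavily to the cycle. A bad candidate loses heavily to the first block of one hidden lane. A good candidate is attached to an empty lane, so that all candidates tie exactly. There is room for about $\gamma/(\sigma\eta)$ lanes, and testing a candidate against one lane costs $1/D$. A second family shows that even a choice between two groups of candidates costs $1/(\eta\sigma)$. □

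For the task of Anonymous (2026) with $\varepsilon\le\frac18$, $\eta\le\frac18$ and $\rho\le\frac1{16}$, part (i) gives $\Omega(1/(\rho\eta\varepsilon^2))$. At these margins, testing random candidates is thus optimal up to logarithms even for transitive voters. For approximate Condorcet winners we obtain the following.

**Corollary 4.3 (Approximate Condorcet winners).** *Fix $\alpha\in(0,1)$, let $K$ be large in terms of $\alpha$, and let $\gamma\le\frac18$. Consider finding an arm $a$ with $P(a,b)>\gamma$ for all $b$.*

*(i) Suppose that some arm wins every duel with probability at least $\frac12$. The minimax cost is $\tilde\Theta(K+\gamma K^2)$ on mixtures of rankings and $\tilde\Theta(K^2)$ on arbitrary matrices.*

*(ii) Suppose that some arm wins every duel with probability above $2\gamma$. The minimax cost on mixtures of rankings is $\tilde\Theta(K)$ for $\gamma\le(1-\alpha)/K$ and $\tilde\Theta(K^2/\gamma)$ for $\gamma\ge(1+\alpha)/K$.*

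**Comparison with earlier constructions.** Falahatgar et al. (2018) and Anonymous (2026) hide one bad opponent in each row. We borrow this idea, and the split into candidates and fillers from the latter. Under (1), however, a bad opponent that is itself unsafe has a bad opponent of its own, who also beats the candidate. Repeating this produces a chain of about $\sigma/\gamma$ visible defeats. Our lanes realise this chain, and Thm. 4.1 shows that no construction hides a defeat substantially better.

## 5 THE THRESHOLD AT CONSTANT MARGINS

Secs. 3 and 4 place the threshold at $\eta=(1+o(1))\gamma$ as $\gamma\to0$, and between $\gamma$ and $2\gamma$ in general. The remaining gap is tied to an open problem. For $k\ge3$, consider the statement

> $\mathrm{CH}_k$: every digraph on $n$ vertices with no directed cycle shorter than $k$ has a vertex of out-degree less than $n/(k-1)$.

The conjecture of Caccetta & Häggkvist (1978) asserts $\mathrm{CH}_k$ for all $k$.

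**Proposition 5.1 (Constant margins).** *Fix $k\ge3$.*

*(i) If $\gamma\in[\frac1k,\frac12)$ and $\eta<\frac1{k-1}$ are fixed, finding a $(\gamma,\eta)$-safe arm takes $\Omega(K)$ comparisons, even on mixtures of rankings with a Condorcet winner.*

*(ii) If $\mathrm{CH}_k$ holds and $\gamma<\frac1{k-1}<\eta\le1$, then a number of comparisons independent of $K$ suffices on all triangular matrices.*

*(iii) If $\mathrm{CH}_k$ fails, then for $\gamma=\frac1k$ and some $\eta>\frac1{k-1}$, the task takes $\Omega(K)$ comparisons on triangular matrices with a Condorcet winner.*

**Discussion.** The proof is in App. D. Since $\mathrm{CH}_3$ follows by counting arcs, the threshold is exactly $\eta=\frac12$ for every $\gamma\in[\frac13,\frac12)$. The connection between the conjecture and supermajorities is not ours. Thomassé and Charbit asked whether it holds for supermajority digraphs (Sullivan, 2006, Conj. 6.33), and that restriction has recently appeared in the study of metric distortion (arXiv:2612.20914). Part (i) uses the standard iterated substitution of cycles. Part (iii) uses the equivalence of the cycle and triangle relaxations of linear ordering (Newman & Vempala, 2001).

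## 6 CONCLUSION

For mixtures of rankings, the cost of a quantile Condorcet winner has two regimes, separated for small $\gamma$ by the line $\eta=\gamma$. We determined both up to logarithms, for small $\eta$ and $\rho$. We have not determined the logarithmic factors, the optimal dependence on $\delta$, or the cost inside the window $\eta=(1\pm o(1))\gamma$, and our constants are far from practical. We also do not know whether Prop. 5.1(iii) holds for mixtures of rankings.

## A PROOFS FOR SECTION 2

**Proof of Lemma 2.1.** In round $t$, draw a uniform candidate $a$ and $N_t=\lceil C\beta^{-2}v^{-1}\ln(2t/\delta)\rceil$ independent uniform opponents. Screen them with radii $(r,\sigma)$ and $\Lambda=\ln(8t^2N_t/\delta)$. Return $a$ if at most $(1-\beta/2)vN_t$ opponents are kept.

By (2) and the multiplicative Chernoff bound, for $C$ large the following holds in round $t$ except with probability $\delta/(4t^2)$: a candidate with $g_a(r)\ge v$ is rejected, and a candidate with $g_a(\sigma)\le(1-\beta)v$ is accepted. These probabilities sum to less than $\delta/2$. A candidate of the second kind is drawn within $\lceil\rho^{-1}\ln(2/\delta)\rceil$ rounds, except with probability $\delta/2$. Summing the costs of these rounds gives the bound. □

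**Proof of Lemma 2.2.** Let $S'\subseteq S$ have $n'\ge1$ arms, and let $a\in S'$ maximise $\sum_{c\in S'}P(a,c)$. Take $B\subseteq S'$ of size $j$, and put $X=\sum_{b\in B}P(a,b)$. For $b\in B$, maximality and (1) give
$$0\le\sum_{c\in S'}\big(P(a,c)-P(b,c)\big)\le X-\sum_{c\in B}P(b,c)+(n'-j)P(a,b).$$
Sum over $b\in B$ and use $\sum_{b,c\in B}P(b,c)=j^2/2$. We get $0\le n'X-j^2/2$, hence
$$\sum_{b\in B}P(a,b)\ge\frac{|B|^2}{2n}. \tag{3}$$
Taking $B=B(a,r)\cap S'$ yields $|B(a,r)\cap S'|\le2rn$.

Next take $x=(J+1)h$ and $B=B(a,x)\cap S'$. An arm $b\in B$ belongs to at most $(x-P(a,b))/h$ of the balls $B(a,ih)$, $i\in[J]$. By (3),
$$\sum_{i=1}^J|B(a,ih)\cap S'|\le\frac1h\Big(x|B|-\frac{|B|^2}{2n}\Big)\le\frac{nx^2}{2h}=\Big(1+\frac1J\Big)\sum_{i=1}^Jihn .$$
So $|B(a,ih)\cap S'|\le(1+1/J)ihn$ for some $i\in[J]$.

Now start from $S'=S$ and repeatedly remove the maximiser $a$. Each of the first $\lceil\theta n\rceil$ removed arms is chosen when $|S\setminus S'|<\theta n$. Passing from $S'$ to $S$ therefore adds less than $\theta n$ arms to its balls, which proves (i). For (ii), take $\theta=h/J$ and choose the most frequent index $i$ among these arms. □

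## B PROOFS OF THE UPPER BOUNDS

**Proof of Proposition 3.1.** The matrix induced on $V$ is triangular. Write $B_V(b,x)$ for its balls. Put $v=(1-12\beta)\eta r/\gamma$, so that $v\ge\eta$. Every call to SCREEN uses $\Lambda=\ln\big(4(N+1)(1+L(R+1))/\delta\big)$.

Let $(a_\ell,m_\ell,A_\ell)$ be the state at the start of phase $\ell$. Since $u_{-1}\le\gamma e^\beta$ and $\gamma\le\beta r$,
$$(1-2\beta)\,r/\gamma\le m_0\le2^L. \tag{4}$$
Also $m_{\ell+1}\le\lceil m_\ell/2\rceil\le\frac23m_\ell$ whenever $m_\ell\ge2$. Hence there are at most $L$ phases, and $m_\ell u_\ell\le(2/3)^\ell r$. Define $\xi_\ell=\theta+2m_\ell u_\ell$. Summing over the phases,
$$\sum_\ell\xi_\ell\le\beta+6r\le7\beta. \tag{5}$$

Each of the following events fails with probability at most $\delta/4$.

1. $|B_V(a_0,r)|\le(1+\beta)vN$. This follows from the Chernoff bound.
2. Every $b\in V$ with $g_b(\gamma)\ge\eta$ has $|B_V(b,\gamma)|>(1-2\beta)\eta N$. Conditionally on $b$, at least $N-1$ other members of $V$ are independent and uniform. The failure probability is therefore at most $(N+1)e^{-\beta^2\eta(N-1)/2}$.
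3. Every call to SCREEN satisfies (2).
4. In every phase with $S\ne\emptyset$, some drawn $b$ satisfies $|B_V(b,m''u_\ell)\cap S|\le\xi_\ell|S|$. By Lem. 2.2(i), given $S$, each draw does so with probability at least $\theta$.

Assume that all four hold.

*(a) The alive set contains the ball.* We claim that $B_V(a_\ell,m_\ell u_\ell)\subseteq A_\ell$. For $\ell=0$ this is (2). Suppose it holds at phase $\ell$. Then (2) gives $B_V(a_\ell,m'u_{\ell+1})\subseteq S$. Every $b\in S$ has $P(a_\ell,b)\le m'u_\ell$, so (1) gives
$$B_V(b,m''u_\ell)\subseteq B_V(a_\ell,m_\ell u_\ell)\subseteq A_\ell .$$
By (2), $B_V(b,m''u_{\ell+1})\subseteq S_b$. The claim thus holds at phase $\ell+1$, whichever triple is chosen.

*(b) The density barely increases.* If $S$ is empty, so is $A_{\ell+1}$. Otherwise take $b$ from event 4. The sets $S$ and $S_b$ lie in $A_\ell$ and share at most $\xi_\ell|S|$ arms, so $(1-\xi_\ell)(|S|+|S_b|)\le|A_\ell|$. Therefore
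$$\frac{|A_{\ell+1}|}{m_{\ell+1}}\le\min\Big\{\frac{|S|}{m'},\frac{|S_b|}{m''}\Big\}\le\frac{|S|+|S_b|}{m_\ell}\le\frac1{1-\xi_\ell}\cdot\frac{|A_\ell|}{m_\ell}.$$
With (4) and (5), every state satisfies
$$\frac{|A_\ell|}{m_\ell}\le\frac{\gamma\,|A_0|}{(1-9\beta)\,r}. \tag{6}$$

*(c) Correctness.* At termination, $m_\ell=1$ and $u_\ell\ge\gamma$. Moreover $A_0\subseteq B_V(a_0,r)$. By (a), (6) and event 1,
$$|B_V(a_\ell,\gamma)|\le\frac{(1+\beta)(1-12\beta)}{1-9\beta}\,\eta N\le(1-2\beta)\eta N .$$
By event 2, the output is safe.

*(d) Cost.* In phase $\ell$, each call to SCREEN uses radii $x\ge m_\ell\gamma/3$ and $y=(1+\theta)x$. It costs $O(|A_\ell|\Lambda/(\theta^2m_\ell\gamma))$, which is $O(N\Lambda/(\theta^2r))$ by (6). The initial call obeys the same bound by (4). There are at most $1+L(R+1)$ calls. □

**Proof of Theorem 3.2.** *Case (a).* Raising $\gamma$ or lowering $\eta$ only strengthens the conclusion. Replace $\gamma$ by $\min\{\eta/(1+\alpha),(\alpha/200)^3\}$, and then $\eta$ by $(1+\alpha)\gamma$. This divides $\eta$ by at most $(200/\alpha)^3$.

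Set $\beta=\alpha/100$, $J=\lceil1/\beta\rceil$, $h=\beta/J$ and $r_i=(1-\beta)ih$ for $i\in[J]$. Then $\beta^2/4\le r_i\le\beta$ and $\gamma\le\beta^3/8\le\beta r_i$. Interleave the $J$ procedures SEARCH$(r_i,ih,(1+4\beta)ih,\beta)$, each with error $\delta/(2J)$, until one returns.

By Lem. 2.2(ii), for some $i$ a proportion $h/J^2$ of the arms satisfy
$$g_a(ih)\le(1+2\beta)ih\le(1-\beta)(1+4\beta)ih .$$
So, with probability at least $1-\delta/2$, some procedure returns within $\mathrm{poly}(1/\alpha,\ln\frac1\delta)$ comparisons, and its index $i$ and output $a$ satisfy
$$g_a(r_i)<\frac{1+4\beta}{1-\beta}\,r_i\le(1-12\beta)(1+100\beta)\,r_i=(1-12\beta)\frac{\eta r_i}\gamma .$$
Apply Prop. 3.1 with error $\delta/2$.

*Case (b).* If $\gamma\le200^{-3}$, use case (a) with $\alpha=1$. Otherwise put $\sigma'=(1+\alpha/8)\gamma<\frac12$. By Lem. 2.2(i), a proportion $\alpha\gamma/4$ of the arms satisfy $g_a(\sigma')\le(2+\alpha/2)\gamma\le(1-\alpha/6)\eta$. Then SEARCH$(\gamma,\sigma',\eta,\alpha/6)$ succeeds within $\mathrm{poly}(1/\alpha,\ln\frac1\delta)$ comparisons. □

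**Proof of Theorem 4.1.** If $\sigma\le10^4\gamma$, run SEARCH$(\gamma,\sigma,\eta,\frac12)$, which costs $\tilde O(1/(\rho\eta D))$.

Otherwise set $\beta=\frac1{100}$, $r=\beta\sigma$ and $v=\eta r/(2\gamma)\ge\eta$. If $v>1$, every arm has $g_a(r)<v$. If $v\le1$, the promise ensures that SEARCH$(r,\sigma,v,\frac12)$ finds such an arm at cost
$$\tilde O\Big(\frac1{\rho v\sigma}\Big)=\tilde O\Big(\frac\gamma{\rho\eta\sigma^2}\Big).$$
Prop. 3.1 applies to this arm and costs $\tilde O(1/(\eta\sigma))$. Give each step error $\delta/2$, and use $D\le\sigma$. □

## C PROOFS OF THE LOWER BOUNDS

We prove Thm. 4.2 under the promise in its last sentence. For $\sigma<\frac12$, the version with the original promise follows by applying it at $\sigma'=\min\{\frac12,2\sigma-\gamma\}>\sigma$. This multiplies $D$ by at most $4$ and $\sigma$ by at most $2$.

Write $\Delta=\sigma-\gamma$. "Safe" means $(\gamma,\eta)$-safe, and a *block* is a set of $\eta K$ arms. We use $\mathrm{kl}(p\|q)\le(p-q)^2/(q(1-q))$. In particular, $\mathrm{kl}(\gamma\|\sigma)\le2D$.

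### C.1 A SEARCH LEMMA

The next lemma is a truncated change of measure, in the spirit of Mannor & Tsitsiklis (2004).

**Lemma C.1.** *Let $n\ge2$ and $M\ge1$. Consider matrices indexed by the vectors $x\in\{0,\dots,M\}^n$ with at most one zero. Let $G_1,\dots,G_n$ be disjoint sets of arms. Let $E_{i,j}$, for $i\in[n]$ and $j\in[M]$, be sets of unordered pairs such that:*

- *for each $i$, the sets $E_{i,1},\dots,E_{i,M}$ are disjoint;*
- *no pair lies in more than two of the sets;*
- *for $x\in[M]^n$, replacing $x_i=j$ by $0$ changes only entries in $E_{i,j}$, each from some $p$ to some $q$ with $\mathrm{kl}(p\|q)\le2D$.*

*If an algorithm with budget $\tau$ returns an arm of $G_i$ with probability at least $\frac34$ whenever $x_i=0$, then $\tau\ge10^{-6}nM/D$.*

**Proof.** Let $E_i=\bigcup_jE_{i,j}$, and let $N_i$ count the comparisons in $E_i$, so that $\sum_iN_i\le2\tau$. Put $t=32\tau/n$ and
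$$\mathcal F_i=\{N_i\le t\text{ and the output is not in }G_i\}.$$
For uniform $x\in[M]^n$ and uniform $i$, Markov's inequality shows that $\mathcal F_i$ has probability at least $1-\frac1n-\frac1{16}\ge\frac7{16}$. We can therefore fix $i$ and the other coordinates of $x$ so that $\frac1M\sum_{j=1}^M\mathbb P_j(\mathcal F_i)\ge\frac7{16}$, where $\mathbb P_j$ is the law of the run when $x_i=j$. Correctness gives $\mathbb P_0(\mathcal F_i)\le\frac14$.

Put $s=1/(400D)$. Let $\mathcal H_j$ be the event that more than $s$ of the first $\lfloor t\rfloor$ comparisons in $E_i$ lie in $E_{i,j}$. At most $t/s$ of these events occur in any run.

Fix $j$, and stop the run just before it exceeds $t$ comparisons in $E_i$ or $s$ comparisons in $E_{i,j}$. The stopped transcript, including the algorithm's randomness, determines whether $\mathcal F_i\cup\mathcal H_j$ occurs. By the chain rule, the divergence of its law under $\mathbb P_j$ from its law under $\mathbb P_0$ is at most $2Ds=\frac1{200}$. Pinsker's inequality gives
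$$\mathbb P_j(\mathcal F_i)\le\mathbb P_0(\mathcal F_i)+\mathbb P_0(\mathcal H_j)+\tfrac1{20}.$$
Averaging over $j$ yields $\frac7{16}\le\frac14+\frac t{sM}+\frac1{20}$. Hence $t\ge sM/8$, which proves the claim. □

### C.2 THE TERM $\gamma/(\sigma\rho\eta D)$

Assume the hypotheses of Thm. 4.2(i). In the rankings below, $\succ$ means "is preferred to". Unspecified orders, including the order among candidates placed together, are uniformly random.

**The cycle.** Each construction uses at most $\alpha K/2$ arms as candidates and blocks. The remaining arms form a set $Z$ with $|Z|\ge(1-\alpha)K\ge\eta K/\gamma$. Index $Z$ cyclically. Each voter ranks it contiguously, from bottom to top as $z_s,z_{s+1},\dots,z_{s-1}$, for an independent uniform $s$. Then $P(z_i,z_{i+t})=t/|Z|\le\gamma$ for $1\le t\le\eta K$. No arm of $Z$ is safe.

**The lanes.** Put
$$n=\Big\lfloor\frac\alpha{4\rho}\Big\rfloor\ge2,\qquad H=\Big\lceil\frac{2\Delta}\gamma\Big\rceil\le\frac{2\sigma}\gamma,\qquad h=\frac{2\Delta}H\le\gamma,\qquad M=\Big\lfloor\frac\alpha{4\eta H}\Big\rfloor .$$
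Take groups $G_1,\dots,G_n$ of $\rho K$ candidates each. Suppose first that $M\ge1$. Lane $j\in[M]$ consists of blocks $F_{j,1},\dots,F_{j,H}$, and lane $0$ has no blocks. Write $F_t=\bigcup_jF_{j,t}$. In instance $x$, group $G_i$ is attached to lane $x_i$. Voters have the following types.

- With probability $\gamma$: candidates $\succ Z\succ F_H\succ\dots\succ F_1$.
- For each $u\in[H]$, with probability $h$: the lanes $0,\dots,M$ come first, in a uniformly random order. Lane $j$ contributes $F_{j,u}\succ\dots\succ F_{j,1}$, followed by the candidates attached to it. After all lanes come $Z\succ F_H\succ\dots\succ F_{u+1}$.
- With the remaining probability $1-2\sigma+\gamma$: $Z\succ F_H\succ\dots\succ F_1\succ$ candidates.

Any two candidates tie, by symmetry of the lane order. Every candidate beats every arm of $Z$ with probability $\gamma+2\Delta\ge\sigma$. Entries between non-candidates do not depend on $x$. A candidate attached to lane $j$ beats an arm of $F_{j,t}$ with probability
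$$p_t=\gamma+(t-1)h .$$
A candidate attached to any other lane, including lane $0$, beats it with probability
$$q_t=p_t+\tfrac12(H-t+1)h=\sigma+\tfrac12(t-1)h .$$

Thus a group with $x_i=0$ wins every duel with probability at least $\sigma$. All other candidates are unsafe, since $p_1=\gamma$. An arm of $F_{j,t}$ beats an arm of $F_{j,t+1}$ (of $Z$, if $t=H$) only under type $u=t$. This has probability $h\le\gamma$, so these arms are unsafe too.

Replacing $x_i=j$ by $0$ changes only the set $E_{i,j}$ of pairs between $G_i$ and the blocks of lane $j$. With $y=(t-1)h/2<\Delta\le\frac12$,
$$\mathrm{kl}(p_t\|q_t)\le\frac{(\Delta-y)^2}{\sigma(\frac12-y)}\le\frac{2\Delta^2}\sigma=2D,$$
because $\Delta-y\le2\Delta(\frac12-y)$. Lem. C.1 gives $\tau^*\ge10^{-6}nM/D$.

**If no lane fits.** If $M=0$, use only the groups and $Z$, with $x\in\{0,1\}^n$. Each voter draws $U$ uniformly in $[0,1]$. A group with $x_i=1$ is placed above $Z$ when $U<\gamma$, and a group with $x_i=0$ when $U<\sigma$. All other groups go below $Z$.

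A group with $x_i=0$ wins every duel with probability at least $\sigma$, and no other arm is safe. Setting $x_i=0$ changes only pairs that meet $G_i$: from $\gamma$ to $\sigma$ against $Z$, and from $\frac12$ to $\frac{1+\Delta}2$ against other groups. The second divergence is at most $\Delta^2/(1-\Delta^2)\le2D$. Lem. C.1, with one set of pairs per group, gives $\tau^*\ge10^{-6}n/D$.

Since $\max\{\lfloor y\rfloor,1\}\ge y/2$, in both cases
$$\tau^*\ge c_1\,\frac{\alpha^2\gamma}{\sigma\rho\eta D} \tag{7}$$
for an absolute constant $c_1>0$.

### C.3 THE TERM $1/(\eta D)$

If $\gamma/\sigma\ge\alpha/4$, then (7) and $\rho\le\alpha/8$ already give $\tau^*\ge2c_1\alpha^2/(\eta D)$. Otherwise $\eta<\gamma<\alpha/8$ and $D\ge\sigma/2$. Take two groups $G_1,G_2$ of $\rho K$ candidates, $M=\lfloor\alpha/(4\eta)\rfloor\ge2$ blocks $F_1,\dots,F_M$, and the cycle $Z$. The *base* instance has two voter types.

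- With probability $2\sigma$: the two groups, each contiguous and in random order, then $Z$, then the blocks.
- Otherwise: $Z$, then the blocks, then the candidates.

In instance $(i,j)$, voters of the first type move $F_j$ to just above $G_i$. Then $G_i$ always loses to $F_j$, and every other block always loses to $Z$. So all safe arms lie in $G_{3-i}\cup F_j$. An arm of $G_{3-i}$ wins with probability $\sigma$ against $F_j$, $\frac12$ against candidates, and $2\sigma$ against all other arms. The promise therefore holds.

Instance $(i,j)$ differs from the base only on pairs meeting $F_j$, and by at most $2\sigma$ on each. Couple the two runs until an outcome first differs. Each pair meets at most two blocks, so for uniform $(i,j)$ the runs differ with probability at most $4\sigma\tau/M$. Any fixed arm lies in $G_{3-i}\cup F_j$ with probability at most $\frac12$. Success with probability $\frac34$ thus requires
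$$\tau\ge\frac M{16\sigma}. \tag{8}$$
This is at least $\alpha/(256\eta D)$. Together with (7), it proves Thm. 4.2(i). □

### C.4 THE REMAINING STATEMENTS

**Proof of Theorem 4.2(ii).** Use the construction of App. C.3 with $\sigma=\frac12$, $Z=\emptyset$ and $M=\lfloor1/(2\eta)\rfloor\ge2$. Split the remaining arms as evenly as possible into $G_1$ and $G_2$. Each group has at least $\lfloor K/4\rfloor\ge\rho K$ arms. The blocks other than $F_j$ are still unsafe, since they always lose to every candidate. The same coupling gives (8), so $\tau^*\ge M/8\ge1/(32\eta)$. □

**Proof of Theorem 4.2(iii).** Take $n=\lfloor1/(4\rho)\rfloor$ groups of $\rho K$ candidates and $M=\lfloor1/(4\eta)\rfloor$ blocks. The remaining set $Z$ has more than $2\eta K$ arms, so we may set $P(z_i,z_{i+t})=0$ for $1\le t\le\eta K$. Let every block lose to $Z$ with certainty. Let $G_i$ beat $F_j$ with probability $\gamma$ if $x_i=j$, and with probability $\sigma$ otherwise. All other pairs tie. A group with $x_i=0$ satisfies the promise, and no other arm is safe. Apply Lem. C.1 with $E_{i,j}$ the pairs between $G_i$ and $F_j$. □

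**Proof of Corollary 4.3.** Take $\eta=\rho=1/K$.

For (i), the upper bounds are Thm. 4.1 and Lem. 2.1 with $\sigma=\frac14$. The lower bounds are Thm. 4.2 with $\sigma=\frac12$. Use its part (i) with parameter $\frac12$ when $\gamma\ge2/K$, its part (ii) when $\gamma<2/K$, and its part (iii) for arbitrary matrices.

For (ii), take $\sigma=2\gamma$, so that $D=\gamma/2$. If $\gamma\le(1-\alpha)/K$, apply Thm. 3.2(a) and Thm. 4.2(ii). If $\gamma\ge(1+\alpha)/K$, then $\eta\le(1-\alpha/2)\gamma$, so Thm. 4.1 and Thm. 4.2(i) apply. □

## D PROOF OF PROPOSITION 5.1

**Hiding a winner.** Suppose that a matrix on $n$ arms has $g_a(\gamma)\ge\eta'>\eta$ for every $a$. Replace each arm by at least $\lfloor K/n\rfloor$ tied copies, to obtain $K$ arms. Then choose a uniform arm $w$ and let it beat all others with certainty. Both operations preserve triangular matrices and mixtures of rankings.

Every $a\ne w$ has $|B(a,\gamma)|\ge\eta'(K-n)-1\ge\eta K$ for large $K$, so only $w$ is safe. Until $w$ takes part in a comparison, the run is the same as without the promotion. An algorithm with budget $\tau$ therefore succeeds with probability at most $(2\tau+1)/K$. For parts (i) and (iii), it remains to construct such a matrix.

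**(i)** Take the arms to be $\mathbb Z_k^d$. A voter adds an independent uniform shift to each coordinate and ranks the resulting vectors in $\{0,\dots,k-1\}^d$ lexicographically, larger first. If $b_i=a_i+1$ at the first coordinate where $a$ and $b$ differ, then $P(a,b)=1/k$. Hence $g_a(\gamma)\ge\sum_{i=1}^dk^{-i}$ for every $a$. This exceeds $\eta$ for large $d$.

**(ii)** Choose $\sigma\in(\gamma,\frac1{k-1})$ and put $\theta=\frac12(\eta-\frac1{k-1})$. By (1), the entries of $\mathbf P$ along any cycle sum to at least $1$. So the digraph $\{(a,b):P(a,b)\le\sigma\}$ has no cycle shorter than $k$. Repeatedly remove a vertex given by $\mathrm{CH}_k$. The first $\lceil\theta K\rceil$ removed arms satisfy
$$g_a(\sigma)\le\tfrac1{k-1}+\theta=\eta-\theta\le(1-\theta)\eta .$$
Then SEARCH$(\gamma,\sigma,\eta,\theta)$ succeeds at a cost independent of $K$.

**(iii)** Take a counterexample to $\mathrm{CH}_k$ with $n$ vertices and minimum out-degree $d\ge n/(k-1)$. Substitute a copy of it for each of its vertices. The resulting digraph $G$ has no cycle shorter than $k$, since a cycle either stays in one copy or projects onto a closed walk. Its minimum out-degree is a fraction $\eta'=d/n+d/n^2>\frac1{k-1}$ of its order.

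Consider functions $Q$ from ordered pairs of distinct vertices to $[0,1]$ that are at most $1/k$ on the arcs of $G$ and sum to at least $1$ along every cycle of the complete digraph. This set is compact. It contains the function equal to $1/k$ on arcs and $1$ elsewhere. Choose $Q$ in it with the smallest total sum.

Replacing $Q$ by its shortest-path distances preserves the constraints, so by minimality $Q$ satisfies the triangle inequality. Suppose that $Q(a,b)+Q(b,a)>1$. Then $Q(a,b)>0$, and by the triangle inequality every cycle through $(a,b)$ has sum greater than $1$. We could then decrease $Q(a,b)$, a contradiction.

With diagonal $\frac12$, $Q$ is therefore a triangular preference matrix, and $g_a(1/k)\ge\eta'$ for every $a$. Any $\eta\in(\frac1{k-1},\eta')$ completes the proof. □
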